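# Envy-Freeness in Distance Preservation Games via Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, agents are placed on distinct vertices of a graph, and each has ideal distances to some of the others. Deligkas, Eiben, Goldsmith, Knop, and Schierreich proved that deciding whether an envy-free allocation exists is NP-complete, even for symmetric preferences with all ideal distances equal to 1. We prove this theorem with no auxiliary agents: on a suitable complete split graph, an allocation is envy-free exactly when the agents on the clique form a vertex cover of the preference graph. A second short reduction gives the same hardness on double stars, and so replaces their two reductions for vertex cover number 2 and for trees of depth 2. For preferences that form an in-star, we replace their dynamic program by maximum-weight path computations in acyclic digraphs.

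## 1 Introduction

Suppose that a dinner has a few good seats, from which one can talk to everybody, and many poor ones, no two of which are within earshot. Every guest wants to talk to all of their friends. If two friends both get poor seats, they will envy whoever has a good one. The host therefore has to give a good seat to at least one member of every pair of friends. This is the Vertex Cover problem.

The story is essentially a complete proof of the main hardness theorem for *graphical distance preservation games*. These games were defined by Deligkas et al. [6], who carried a model of Aziz et al. [2] from the unit interval to graphs. Their Theorem 1 says that the existence of an envy-free allocation is NP-complete to decide, even when preferences are symmetric and every ideal distance is 1. Starting from it, they restrict in turn the topology, the number of agents, and the preferences.

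### 1.1 Our Contribution

We first prove Theorem 1 of [6] at full strength (Theorem 1 below). The agents are the vertices of a Vertex Cover instance, and the friendships are its edges. The topology depends only on the number of vertices and the size of the cover sought. One formula for the cost gives both directions of the reduction.

Three proofs of this theorem can be read from [6], because two later reductions there also use symmetric preferences with ideal distance 1. They compare with ours as follows.

| Proof | Starts from | Construction |
|---|---|---|
| [6, Thm. 1] | 3-Partition | a group of agents per item, a clique per bin, an apex, and a guard agent |
| [6, Thm. 6] | 3-SAT | the textbook Clique instance, padded with universal vertices and extra agents |
| [6, Thm. 14] | Clique | the input graph plus an apex, a clique of agents with an extra member for the apex, and indifferent agents filling the other vertices |
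| Theorem 1 | Vertex Cover | the input graph, unchanged, seated on a complete split graph |

The third is the shortest earlier proof we know. We keep its observation that an occupied universal vertex forces all costs to be zero in an envy-free allocation. The difference is that we put the instance in the preferences and not in the topology. Then the input graph need not be modified, there is only one kind of agent, and the solution is just the set of agents in the good seats.

We then simplify results in each of the three directions of [6].

- **Topology.** The same hardness holds on double stars (Theorem 2). This one reduction implies Theorems 1, 3, and 4 of [6]. The last two concern vertex cover number 2 and trees of depth 2. They were proved separately, from a promise version of Cubic Bisection and from 3-Partition, using guard agents, two ideal distances, and five intermediate claims in total.
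- **Number of agents.** Padding the input in Theorem 1 gives hardness when $|A|\le(\frac12+\varepsilon)|V(G)|$, for any fixed $\varepsilon>0$ (Corollary 1). This implies [6, Theorem 6], whose bound is $\frac35|V(G)|+1$.
- **Preferences.** We give a short proof of [6, Theorem 12], which states that in-star preferences can be handled in polynomial time (Theorem 3).

We use no lemma of [6]. The only hardness result we import is the NP-completeness of Vertex Cover, together with its complementary form, Independent Set.

### 1.2 Related Work

The universal-vertex observation comes from the proofs of Theorems 6 and 14 of [6]. Deligkas, Eiben, Schierreich, and Voudouris [7, Theorem 2] use it again, with the 3-SAT construction, for agents with anonymous preferences.

In *seat arrangement* problems, agents care only about their immediate neighbors. Taking the input graph as the preference graph is a standard device there; see Bodlaender et al. [4] and Ceylan, Chen, and Roy [5]. Our Theorem 2 represents each vertex by a large group of agents and each edge by one agent. This counting device also appears in [4, Theorem 8].

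On the leaves of a double star, our agents are content if at least half of their friends are on their own side. This is the condition in the *satisfactory partition* problem of Gerber and Kobler [8], which Bazgan, Tuza, and Vanderpooten [3] proved NP-complete. We do not rely on that result.

Finally, Theorem 3 cuts a sorted list of agents into blocks and tests envy only at the cuts. Amano et al. [1, Section 4.4] use this idea for ride allocation on a line.

## 2 The Model

We follow the definitions of [6]. A *distance preservation game* has a set $A$ of agents and a connected simple graph $G$ with $|V(G)|\ge|A|$, called the *topology*. Each agent $a$ has a *relationship set* $M_a\subseteq A\setminus\{a\}$ and a positive integer $d_a(b)$, the *ideal distance*, for each $b\in M_a$. An agent with $M_a=\emptyset$ is *indifferent*. The *preference graph* has an arc $(a,b)$ whenever $b\in M_a$. Preferences are *symmetric* if $b\in M_a$ implies $a\in M_b$ and $d_a(b)=d_b(a)$. In that case, we call the members of $M_a$ the *friends* of $a$.

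An *allocation* is an injection $\pi\colon A\to V(G)$, and it gives agent $a$ the cost
$$\operatorname{cost}(a,\pi)=\sum_{b\in M_a}\bigl|d_a(b)-\operatorname{dist}_G(\pi(a),\pi(b))\bigr|.$$
Exchanging the locations of $a$ and $b$ in $\pi$ yields the allocation $\pi^{a\leftrightarrow b}$.

**Definition 1.** Agent $a$ *envies* agent $b$ under $\pi$ if $\operatorname{cost}(a,\pi^{a\leftrightarrow b})<\operatorname{cost}(a,\pi)$. An allocation is *envy-free* if no agent envies another.

We write Envy-Free Allocation for the problem of deciding whether a given game has an envy-free allocation. It is in NP, since all pairs of agents can be tested in polynomial time.

Given a graph $H$ and an integer $k$, Vertex Cover asks whether some set of at most $k$ vertices meets every edge. Independent Set asks whether $H$ has $k$ pairwise non-adjacent vertices. The first problem is NP-complete [9]. So is the second, because independent sets are the complements of vertex covers.

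## 3 Envy-Freeness

We begin with the main theorem.

**Theorem 1** ([6, Theorem 1])**.** *Envy-Free Allocation is NP-complete, even when the preferences are symmetric and every ideal distance is 1.*

*Proof.* Let $(H,k)$ be an instance of Vertex Cover with $n$ vertices and $1\le k\le n$. The agents are the vertices of $H$, and each wants to be at distance 1 from its neighbors in $H$. The topology has $k$ *hubs*, each adjacent to all other vertices, and $n-1$ further vertices that are pairwise non-adjacent.

For an allocation $\pi$, let $C$ be the set of agents on hubs. The sets arising in this way are exactly those with $1\le|C|\le k$, and
$$\operatorname{cost}(a,\pi)=\begin{cases}0&\text{if }a\in C,\\ |N_H(a)\setminus C|&\text{otherwise.}\end{cases}$$
If $C$ is a vertex cover, then all costs are zero and $\pi$ is envy-free. If it is not, then some agent has positive cost and envies every member of the non-empty set $C$. Hence an envy-free allocation exists if and only if $H$ has a vertex cover of size at most $k$. ∎

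### 3.1 Restricted Topology

A *double star* consists of two adjacent *centers*, each with some leaves attached. Its vertex cover number is 2, and it is a tree of depth 2 when rooted at a center. The next theorem therefore imposes the restrictions of [6, Theorems 1, 3, and 4] simultaneously.

**Theorem 2.** *Envy-Free Allocation is NP-complete, even when the topology is a double star, the preferences are symmetric, and every ideal distance is 1.*

*Proof.* Let $(H,k)$ be an instance of Independent Set with $n$ vertices and $m$ edges. We may assume that $m\ge2$ and $2\le k\le n-2$, as the other cases are solvable in polynomial time.

For each vertex of $H$, create a *team* of one *leader* and $m$ *followers*, and make each follower a friend of the leader. For each edge of $H$, create an *edge agent* and make it a friend of the leaders of its two endpoints. There are no other friendships, and all ideal distances are 1.

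The topology is a double star with $k(m+1)$ leaves on the left and $(n-k)(m+1)+m$ leaves on the right. Each side has at least $2m+2$ leaves. There are as many leaves as agents, so every allocation has exactly two empty vertices.

Suppose that $H$ has an independent set of size $k$. Place its teams on the left leaves and all other agents on the right leaves. Then every agent has at least half of its friends on its own side:

- a follower is with its leader;
- a leader is with its $m$ followers and has at most $m$ other friends;
- an edge agent is with at least one of its two friends, by independence.

A friend on the same side costs 1, and a friend on the opposite side costs 2. A swap within a side thus changes nothing. A swap across sides puts at least half of the agent's friends opposite it, so it does not lower the cost. Hence the allocation is envy-free.

Conversely, take an envy-free allocation, and suppose that a center is occupied by an agent $b$. An agent $a$ on a leaf of this center would, by swapping with $b$, stay at distance 1 from $b$ and get closer to everyone else. So $a$ has no friend other than $b$, which makes it a follower of $b$. At most $m$ leaves of this center are therefore occupied, and at least $m+2>2$ are empty. This is impossible. Hence both centers are empty and all leaves are occupied.

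Every follower and every edge agent now has a friend on its own side. Otherwise, it would gain by swapping with a non-friend on the opposite side, and one exists because the agent has at most two friends. In particular, no team is split. If the left side holds $j$ teams and $t$ edge agents, then
$$j(m+1)+t=k(m+1)\qquad\text{and}\qquad 0\le t\le m,$$
so $j=k$ and $t=0$. Thus every edge agent is on the right, together with the leader of one of its endpoints. The $k$ vertices whose teams are on the left form an independent set. ∎

### 3.2 Bounded Number of Agents

The reduction in Theorem 1 leaves $k-1$ vertices empty. To obtain many empty vertices, it is enough to make $k$ large.

**Corollary 1.** *For every fixed $\varepsilon>0$, Envy-Free Allocation is NP-complete, even when $|A|\le(\frac12+\varepsilon)|V(G)|$, the preferences are symmetric, and every ideal distance is 1.*

*Proof.* Take $(H,k)$ as in the proof of Theorem 1, and let $t=\lceil1/\varepsilon\rceil n$. Adding a disjoint clique on $t+1$ vertices and raising $k$ by $t$ gives an equivalent instance of Vertex Cover. Its game has $|A|=n+t+1$ and $|V(G)|=n+k+2t$. Therefore
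$$|A|-\tfrac12|V(G)|\le\tfrac{n+1}{2}\le n\le\varepsilon t\le\varepsilon|V(G)|.\qquad∎$$

### 3.3 Restricted Preferences

The preferences form an *in-star* if there is an agent $a^*$ such that $M_a\subseteq\{a^*\}$ for all $a\in A$. In particular, $a^*$ is indifferent, and other indifferent agents are allowed.

The algorithm of [6] guesses the location of $a^*$ and groups the other vertices into layers by their distance from it. We start in the same way. Their dynamic program then tracks empty vertices and indifferent agents through a long case distinction. We avoid this by choosing the layers that agents *may* use, without requiring that all of them be used. The indifferent agents then matter only through the total size of the chosen layers.

**Theorem 3** ([6, Theorem 12])**.** *Envy-Free Allocation is solvable in polynomial time when the preferences form an in-star.*

*Proof.* Assume that $|A|\ge2$, and try every location $v$ for $a^*$. For $i\ge1$, *layer* $i$ consists of the $c_i$ vertices at distance $i$ from $v$. We consider only layers with $c_i>0$. Number the non-indifferent agents $a_1,\dots,a_r$ so that their ideal distances satisfy $\delta_1\le\dots\le\delta_r$, and set $\delta_0=-\infty$ and $\delta_{r+1}=+\infty$.

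Swapping with $a^*$ does not change an agent's distance from $a^*$. So an allocation with $a^*$ at $v$ is envy-free if and only if

$$\text{each }a_p\text{ is in a layer whose index is nearest to }\delta_p\text{ among the layers containing an agent.}\tag{$*$}$$

Build a digraph with a node $(i,s,t)$ of weight $c_i$ for every layer $i$ and all $0\le s\le t\le r$ with $t-s\le c_i$. This node stands for putting the possibly empty block $a_{s+1},\dots,a_t$ in layer $i$. Add an arc
$$(i,s,t)\to(j,t,u)\qquad\text{whenever } i<j\ \text{ and }\ \delta_t\le\tfrac{i+j}{2}\le\delta_{t+1}.$$
Call a directed path *good* if its first node has $s=0$, its last node has $t=r$, and its total weight is at least $|A|-1$. A path may consist of one node. We show that a good path exists if and only if some allocation with $a^*$ at $v$ satisfies $(*)$.

Given a good path, put each block in its layer. By the weight condition, the remaining agents fit on the unused vertices of these layers. Let $a_p$ be placed in layer $i$. The arc conditions give $\delta_p\ge(h+i)/2$ if $h$ is the previous layer on the path, and $\delta_p\le(i+j)/2$ if $j$ is the next one. Hence $i$ is nearest to $\delta_p$ among all layers on the path. No other layer contains an agent, so $(*)$ holds.

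Conversely, suppose that $(*)$ holds. Let $i_1<\dots<i_q$ be the layers containing an agent. Let $t_h$ be the number of non-indifferent agents in the first $h$ of them, so that $t_0=0$ and $t_q=r$. For $1\le h<q$, condition $(*)$ implies that these $t_h$ agents have ideal distance at most $(i_h+i_{h+1})/2$, and that the other $r-t_h$ have ideal distance at least this value. Consequently,
$$\delta_{t_h}\le\tfrac{i_h+i_{h+1}}2\le\delta_{t_h+1}.$$
The nodes $(i_h,t_{h-1},t_h)$, for $h=1,\dots,q$, therefore form a path. It is good, since its layers hold all agents other than $a^*$.

The digraph is acyclic, so the heaviest path from a node with $s=0$ to a node with $t=r$ can be found with linearly many arithmetic operations in its size. With $n=|V(G)|$, we have $\sum_i(c_i+1)\le2n$. Thus there are $O(n^2)$ nodes, each with $O(n)$ outgoing arcs. Trying all $v$ takes $O(n^4)$ arithmetic operations. ∎

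## 4 Discussion

Envy-freeness is hard to decide even when the topology is described by two integers and the agents only want to be next to their friends. We close with two matters that our arguments do not address.

**Paths.** Deligkas et al. also prove NP-completeness on paths [6, Theorem 5], with asymmetric preferences and two different ideal distances. We have not simplified that reduction. It would be interesting to know whether a short argument gives hardness on paths under the preferences of Theorem 1.

**Few agents.** Our reductions need at least one agent for each vertex of the input graph. They therefore say nothing about whether the problem is fixed-parameter tractable in the number of agents, which is Open Problem 1 of [6].
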